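# COMPRESSIVE SENSING BY RANDOM CONVOLUTION WITH A FLAT ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution with a pulse whose Fourier coefficients have unit magnitude and independent random phases is a universal compressive sensing strategy, but the envelope of such a pulse fluctuates like Gaussian noise. We show that these fluctuations are not needed. For every $\varepsilon>0$ and all large $n$, we construct random phases that are subgaussian, with a constant depending only on $\varepsilon$, and whose envelope stays between $1-\varepsilon$ and $1+\varepsilon$ at every instant of continuous time. The resulting pulse obeys Romberg's random subsampling guarantees in every orthonormal basis, up to a constant factor. As a by-product, there are exponentially many nearly orthogonal polynomials with unimodular coefficients that are flat to within $1\pm\varepsilon$. We also show that the coherence constant must grow as $\varepsilon\to0$, however the pulse is drawn.

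## 1. Introduction.

In compressive sensing, a signal $x_0=\Psi\alpha_0\in\mathbb R^n$ with at most $S$ nonzero coefficients in an orthonormal basis $\Psi$ is recovered from $m\ll n$ measurements $y=\Phi x_0$ by solving

$$\min_\alpha\ \|\alpha\|_1\quad\text{subject to}\quad \Phi\Psi\alpha=y. \tag{1.1}$$

Romberg [20] showed that $\Phi$ can be a subsampled convolution with a pulse that has a flat spectrum and independent random phases. The scheme is *universal*: one distribution of pulses serves every $\Psi$.

One of the applications proposed in [20] is radar, where the pulse has to pass through a power amplifier. Amplifiers are limited by peak power, so radar waveforms are usually designed to have a constant envelope. With independent phases, the peak power is about $\log n$ times the mean [22].

This raises the question of whether a universal pulse has to fluctuate. Flatness in both time and frequency is a rigid requirement, traditionally met by chirps and algebraic sequences. Universality asks for a pulse that is unlikely to resemble any waveform chosen in advance.

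We construct a random pulse that has all three of the following properties.

**Flat spectrum.** Every Fourier coefficient has magnitude exactly one.

**Flat envelope.** The envelope is within a factor $1\pm\varepsilon$ of a constant, at the sample points and between them, for every realization.

**Incoherence with every basis.** Its coherence with any fixed $\Psi$ is $O_\varepsilon(\sqrt{\log n})$ with high probability, the same order as for independent phases.

The rest of this section sets up the model, states the results, and compares them with earlier work. Section 2 gives two applications. The proofs are in Section 3, and the standard tools they use are collected in the appendix.

### 1.1. The pulse and its envelope.

Write $j=\sqrt{-1}$ and $e(x)=e^{2\pi jx}$. The letters $C,c$ denote positive absolute constants. A vector is *unimodular* if all its entries have magnitude one.

Let $n$ be even and $d=n/2-1$. Given a unimodular $\sigma\in\mathbb C^d$, let $\sigma_0$ and $\sigma_{n/2}$ be independent random signs, and put $\sigma_{n-\omega}=\bar\sigma_\omega$ for $1\le\omega\le d$. As in [20], the convolution matrix is

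$$H=n^{-1/2}F^*\,\mathrm{diag}(\sigma_0,\dots,\sigma_{n-1})\,F,\qquad F_{\omega,t}=e(-\omega t/n). \tag{1.2}$$

It is real and satisfies $H^*H=nI$. The measurement matrix is $\Phi=R_\Omega H$, where $R_\Omega$ keeps the samples in $\Omega$. The coherence $\mu(H,\Psi)$ is the largest magnitude of an entry of $H\Psi$.

The samples of the pulse are $h_t=\sqrt{2-4/n}\,\mathrm{Re}\,P_\sigma(t/n)+O(n^{-1/2})$, where

$$P_\sigma(\tau)=d^{-1/2}\sum_{\omega=1}^d\sigma_\omega e(\omega\tau).$$

The function $|P_\sigma|$ is the envelope, and its mean square is one. We say that $\sigma$ is *$\varepsilon$-flat* if

$$1-\varepsilon\le|P_\sigma(\tau)|\le1+\varepsilon\qquad\text{for all }\tau\in\mathbb R.$$

The only part of the model that we change is the joint distribution of the phases. In place of independence we use the following property. A random vector $X\in\mathbb C^d$ is *$K$-subgaussian* if

$$\mathrm E\exp(\mathrm{Re}\langle X,\psi\rangle)\le\exp(K^2\|\psi\|_2^2)\qquad\text{for all }\psi\in\mathbb C^d.$$

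### 1.2. Main results.

Our first result constructs the pulse.

**Theorem 1.1.** *Let $0<\varepsilon<1$ and $d\ge d_0(\varepsilon)$. There is a random unimodular vector $\sigma\in\mathbb C^d$ that is always $\varepsilon$-flat and is $K$-subgaussian with $K=C\varepsilon^{-72}$.*

The important feature is that $K$ does not depend on $d$. Our second result turns this into recovery guarantees.

**Theorem 1.2.** *Create $H$ from the vector $\sigma$ of Theorem 1.1, and fix any orthonormal basis $\Psi$. Each of the following holds with probability $1-O(n^{-1})$.*

*(a) The coherence obeys $\mu(H,\Psi)\le CK\sqrt{\log n}$.*

*(b) Let $\alpha_0$ have a fixed support of size $S$ and independent uniform signs, and let $\Omega$ be a uniformly random set of size*

$$m\ge CK^2(S\log n+\log^3n).$$

*Then (1.1) recovers $\alpha_0$.*

*(c) Let $0<\rho<1$, and draw*

$$m\ge CK^2\rho^{-2}S\log^2n\,\log^2(KS\rho^{-1}\log n)$$

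*sample locations independently and uniformly. Then $\big|m^{-1}\|\Phi\Psi\alpha\|_2^2-\|\alpha\|_2^2\big|\le\rho\|\alpha\|_2^2$ for all $2S$-sparse $\alpha$.*

Apart from the factor $K^2$, part (b) is the bound proved for independent phases in [20, Thm. 1.1].

The idea behind Theorem 1.1 is to grow a vector from zero by small random steps. Suppose that each step moves every entry perpendicular to its current value in the complex plane, with the same variance for all entries. Then all the magnitudes grow at the same rate, by the Pythagorean theorem. Asking for perpendicular steps in both time and frequency imposes as many real constraints as there are real unknowns. We show that if the constraints are relaxed slightly, a constant fraction of the dimensions becomes available, and that these dimensions are spread evenly over the entries in both domains.

### 1.3. The price of flatness.

The constant in Theorem 1.2(a) cannot be made independent of $\varepsilon$ by any construction.

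**Theorem 1.3.** *Let $0<\varepsilon\le c$, $\Lambda=\log(1/(3\varepsilon))$, and $n\ge n_0(\varepsilon)$. For every distribution on $\varepsilon$-flat unimodular vectors, there is a fixed orthonormal basis $\Psi$ such that, with probability at least $1/2$,*

$$\mu(H,\Psi)^2\ge c\,\frac{\Lambda}{\log^2\Lambda}\,\log n.$$

Thus coherence $O(\sqrt{\log n})$ in every basis is compatible with each fixed ripple $\varepsilon$, and is incompatible with a ripple that tends to zero.

We do not determine the correct dependence on $\varepsilon$, and we have not optimized the exponent in Theorem 1.1. The threshold $d_0(\varepsilon)$ produced by the proof is far beyond practical pulse lengths.

### 1.4. Relationship to previous research.

Pulses with independent entries of constant magnitude in time are analyzed in [14]. Their spectra are not flat, which is the obstacle to universality noted in [20]. Chirps and Golay sequences are used in [15]. These work for particular bases, but any deterministic pulse has coherence $\sqrt n$ with some basis.

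The existence of even one $\varepsilon$-flat unimodular vector for every $\varepsilon$ is Kahane's theorem on ultraflat polynomials [13], sharpened by Bombieri and Bourgain [7]. For coefficients $\pm1$, flatness within constant factors is proved in [3], and flatness within $1\pm\varepsilon$ is the result of the recent preprint [18]. These are existence theorems for a single polynomial. Small random perturbations of a single polynomial do not give universality, since they remain correlated with it.

Sharif and Hassibi [21] obtain exponentially large families whose peak power is at most a constant times the mean, as in Spencer's theorem [23]. This gives neither a constant near one nor a lower bound on the envelope. To our knowledge, neither a subgaussian distribution on $\varepsilon$-flat vectors nor an exponentially large, nearly orthogonal family of them was previously known.

Our main step concerns vectors that are flat in two orthonormal bases. Such vectors always exist, by a symplectic argument of Idel and Wolf [12]. Alternating projections find approximate ones numerically [1, 11]. We need in addition to control their distribution.

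Several ingredients of the proofs are borrowed:

- Lemma 3.1 combines the walk of Lovett and Meka [16] with the rounding method of Bansal and Garg [4, 5], and we claim no novelty for it.
- Growing a vector by orthogonal increments is an idea used by Subag [24] for spin glasses.
- Lemma 3.3 is related to asymptotic freeness for flat matrices [2] and to universality results for message passing [9].
- Section 3.4 follows Kahane's plan of building a unimodular function and then correcting its coefficients. Lengthening a sequence with a chirp goes back at least to Milewski [17].
- Theorem 1.3 rests on a local rigidity of flat polynomials, of the kind studied by Erdélyi [10].

## 2. Applications.

### 2.1. Active imaging.

The radar in [20, Section 2.1] transmits a trigonometric polynomial with unimodular coefficients. Replacing independent phases with those of Theorem 1.1 lowers the ratio of peak to mean envelope power from about $\log n$ to at most $(1+\varepsilon)^2$. The receiver and the recovery program are unchanged.

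When several transmitters share a band, their pulses should also be nearly uncorrelated at every delay. Independent draws have this property.

**Corollary 2.1.** *Let $d$ and $K$ be as in Theorem 1.1. For every $N\ge2$ there are $\varepsilon$-flat unimodular vectors $\sigma^1,\dots,\sigma^N$ such that, for all $i\ne k$ and all $\tau$,*

$$\Big|\int_0^1P_{\sigma^i}(u+\tau)\overline{P_{\sigma^k}(u)}\,du\Big|\le CK\sqrt{\frac{\log(dN)}d}.$$

*Proof.* Take independent copies of $\sigma$. The integral equals $d^{-1}\sum_\omega\sigma^i_\omega\overline{\sigma^k_\omega}e(\omega\tau)$. Given $\sigma^k$, this is the inner product of $\sigma^i$ with a vector of norm $d^{-1/2}$. Apply the tail bound (A.1) and a union bound over all pairs and $8d$ equally spaced delays. Then use (A.5) for the remaining delays. □

In particular, for any fixed tolerance on the correlations, $N$ can be exponential in $d$.

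### 2.2. Coherent imaging.

Theorem 3.4 below applies to every unitary matrix whose entries have equal magnitude, including the two-dimensional Fourier transform. It therefore supplies a random phase-only mask for the Fourier plane of an optical correlator. At every pixel, the complex point spread function of this mask has magnitude at most $1+\delta$ times its root mean square. The mask is subgaussian, so the proofs of Theorem 1.2(a) and (c) apply to the associated convolution.

## 3. Theory.

The proof of Theorem 1.1 has three steps.

1. Construct a subgaussian vector that is bounded in two domains and has nearly the largest possible energy (Sections 3.2 and 3.3).
2. Use it to modulate a train of short chirps, which gives a flat envelope in continuous time (Section 3.4).
3. Push the Fourier coefficients out to the unit circle (also Section 3.4).

Each step uses a rounding procedure, which we describe first.

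### 3.1. Rounding with subgaussian signs.

**Lemma 3.1.** *Let $M\ge N$, and let $A$ be a complex $M\times N$ matrix with $|A_{il}|\le s_l$. There is a $6$-subgaussian random vector $\xi\in\{\pm1\}^N$ that always satisfies*

$$\|A\xi\|_\infty\le CN^{1/4}\|s\|_4\sqrt{\log(2M/N)}. \tag{3.1}$$

*Proof.* We may assume that $s\neq0$. By separating real and imaginary parts and doubling $M$, we may also assume that $A$ is real. We run a continuous martingale $x(t)\in[-1,1]^N$ from $0$, in rounds. An entry is *live* until it reaches $\pm1$.

A round begins with some number $k$ of live entries and with no rows frozen. A row of $A$ is *frozen* once its inner product with $x$ has changed during the round by

$$\lambda_k=40\,k^{1/4}\|s\|_4\sqrt{\log(2M/k)}$$

in absolute value. The live entries perform a Brownian motion whose covariance $Q$ is supplied by Proposition A.1, applied to the span of the frozen rows restricted to the live entries. We update $Q$ whenever an entry reaches $\pm1$ or a row freezes.

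The round ends in success when at most $k/2$ entries are live. It ends in failure if, before that, more than $k/4$ rows are frozen or $32$ units of time have passed. The dimension hypothesis of Proposition A.1 therefore holds throughout the round.

Since $\mathrm{tr}\,Q\ge k/8$ and $\|x\|_2^2$ can increase by at most $k$, the expected length of a round is at most $8$. It thus runs out of time with probability at most $1/4$.

During the round, the inner product with each row has quadratic variation at most

$$32\cdot4\sum_{l\text{ live}}s_l^2\le128\sqrt k\,\|s\|_4^2.$$

By (A.2), the row freezes with probability at most $2(k/2M)^5\le k/(16M)$. Hence more than $k/4$ rows freeze with probability at most $1/4$, and the round succeeds with probability at least $1/2$.

It follows that the expected number of rounds beginning with $2^{-i-1}N<k\le2^{-i}N$ is at most $2$. The process therefore ends at some $\xi\in\{\pm1\}^N$. A round changes each entry of $Ax$ by at most $\lambda_k$. Summing over $i$ bounds $\mathrm E\|A\xi\|_\infty$ by the right side of (3.1).

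For the subgaussian bound, first take a real $\psi$ with $\|\psi\|_\infty\le1/16$, and set

$$Y=\langle\psi,x\rangle+8\sum_l\psi_l^2(1-x_l^2).$$

The drift of $Y$ is $-8\sum\psi_l^2Q_{ll}$. Its gradient has entries of size at most $2|\psi_l|$, so its quadratic variation grows at rate at most $16\sum\psi_l^2Q_{ll}$. Thus $e^Y$ is a bounded supermartingale, and $\mathrm Ee^{\langle\psi,\xi\rangle}\le e^{8\|\psi\|_2^2}$.

For general $\psi$, an entry larger than $1/16$ contributes at most $|\psi_l|\le16\psi_l^2$ to $\langle\psi,\xi\rangle$. So $\xi$ is $4$-subgaussian. Finally, condition on $\|A\xi\|_\infty\le2\mathrm E\|A\xi\|_\infty$ and multiply by a random sign, using rule (S3) of the appendix. □

**Lemma 3.2.** *Let $u\in\mathbb C^N$ be $K$-subgaussian, and suppose that always $\|u\|_\infty\le1$ and $\|u\|_2^2\ge(1-\gamma)N$. Let $V$ be an $M\times N$ matrix with $N\le M\le8N$ and entries of magnitude $N^{-1/2}$. Then there is a unimodular $(K+6)$-subgaussian $w$ that always satisfies $\|V(w-u)\|_\infty\le C\gamma^{1/4}$.*

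*Proof.* Write $u_l=|u_l|\alpha_l$ with $|\alpha_l|=1$, and put $s_l=(1-|u_l|^2)^{1/2}$. For any signs $\xi_l$, the vector with entries $w_l=u_l+j\alpha_ls_l\xi_l$ is unimodular. Also $\|s\|_4^4\le\|s\|_2^2\le\gamma N$. Given $u$, choose $\xi$ by applying Lemma 3.1 to $V\,\mathrm{diag}(j\alpha_ls_l)$. The subgaussian bound follows from (S1) and (S2). □

### 3.2. Products of flat and random diagonal matrices.

Call an $r\times r$ unitary matrix *flat* if all its entries have magnitude $r^{-1/2}$. In this section and the next, $o(\cdot)$ refers to $r\to\infty$ with the other parameters fixed, uniformly over flat matrices.

Call a nonnegative random variable *tame* if each of its moments is bounded by a power of $\log r$. Sums and products of boundedly many tame variables are tame. By Hölder's inequality,

$$\mathrm E[LY]\le r^{o(1)}(1+\mathrm EY)\qquad\text{if $L$ is tame and }0\le Y\le r. \tag{3.2}$$

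For an $r\times r$ matrix $X$, put $q(X)=\sum_{s,t}|X_{st}|^4$. Note that $q(X)\le r\|X\|^4$.

**Lemma 3.3.** *Let $g$ be a standard real Gaussian vector of any dimension. Let $f_1(g),\dots,f_k(g)\in\mathbb C^r$ be smooth functions with $\|f_i\|_\infty\le1$ and $\mathrm Ef_i=0$, whose Jacobian matrices $J_i(g)$ have tame operator norms. Put $D_i=\mathrm{diag}(f_i)$, and let $U_0,\dots,U_k$ be flat. Then*

$$\mathrm E\,q(U_0D_1U_1\cdots D_kU_k)\le r^{1-2^{-k}+o(1)}.$$

No independence between the $D_i$ is assumed.

*Proof.* For $k=0$ we have $q(U_0)=1$. We proceed by induction. Write $X^{a,b}=U_aD_{a+1}\cdots D_bU_b$ and $X=X^{0,k}$. All these matrices are contractions. We bound the fluctuation and the mean of $X$ separately.

For the fluctuation, the product rule gives

$$\nabla X_{st}=\sum_{i=1}^k\sum_uX^{0,i-1}_{su}X^{i,k}_{ut}\,\nabla(f_i)_u.$$

Let $L=\max_i\|J_i\|$. The rows and columns of a contraction have norm at most one, so Cauchy–Schwarz gives

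$$\sum_{s,t}\|\nabla X_{st}\|_2^4\le k^3L^4\sum_i\sum_{s,t}\Big(\sum_u|X^{0,i-1}_{su}|^2|X^{i,k}_{ut}|^2\Big)^2\le k^3L^4\sum_iq(X^{0,i-1}).$$

By (A.3), (3.2), and the induction hypothesis,

$$\mathrm E\,q(X-\mathrm EX)\le r^{1-2^{1-k}+o(1)}.$$

For the mean, write $\mathrm EX=U_0\,\mathrm E[D_1X^{1,k}]$. Since $\mathrm Ef_1=0$, each entry of $\mathrm E[D_1X^{1,k}]$ is a covariance, and (A.4) gives

$$\mathrm E[D_1X^{1,k}]=\sum_{i=2}^k\int_0^1\mathrm E\big[(\Gamma_{i,\alpha}\circ X^{1,i-1})X^{i,k}\big]\,d\alpha,\qquad\Gamma_{i,\alpha}=J_1(g_\alpha)J_i(g)^T.$$

Here $\circ$ is the entrywise product. For any matrices $\Gamma$ and $Z$,

$$\|\Gamma\circ Z\|_F^2\le q(\Gamma)^{1/2}q(Z)^{1/2}\le\sqrt r\,\|\Gamma\|^2q(Z)^{1/2}.$$

The norm $\|\Gamma_{i,\alpha}\|$ is tame, uniformly in $\alpha$. Cauchy–Schwarz and the induction hypothesis now give

$$q(\mathrm EX)\le\|\mathrm EX\|_F^2\le r^{\frac12+\frac12(1-2^{1-k})+o(1)}=r^{1-2^{-k}+o(1)}.$$

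The lemma follows from $q(X)\le8q(X-\mathrm EX)+8q(\mathrm EX)$. □

### 3.3. A diffusion that is flat in two domains.

This section proves the following discrete version of Theorem 1.1.

**Theorem 3.4.** *Let $0<\delta<1$, let $r\ge r_0(\delta)$, and let $U$ be a flat $r\times r$ unitary matrix. There is a unimodular $C\delta^{-8}$-subgaussian vector $w\in\mathbb C^r$ that always satisfies $\|Uw\|_\infty\le1+\delta$.*

We regard $\mathbb C^r$ as $\mathbb R^{2r}$. A vector $v$ has $2r$ complex *coordinates* $v_a$, namely the entries of $v$ and the entries of $Uv$. For a real-linear operator $Z$, let $[Z]_a=\pi_aZ\pi_a^T$ be its $2\times2$ diagonal block at coordinate $a$, where $\pi_av=v_a$.

Put $b=1/\log r$ and

$$\chi(\zeta)=\frac{\zeta^2}{|\zeta|^2+b^2}.$$

For $y\in\mathbb C^r$, define two symmetric real-linear contractions, with $\chi$ and the products acting entrywise:

$$R_1v=-\chi(y)\,\bar v,\qquad R_2v=-U^*\big(\chi(Uy)\,\overline{Uv}\big).$$

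Apart from the smoothing by $b$, the map $R_1$ reverses the component of each entry of $v$ that is parallel to the corresponding entry of $y$, and keeps the perpendicular component. The map $R_2$ does the same in the other domain.

Let $T$ be a large even integer. Set $W_0=I$, and let $W_k=R_1W_{k-1}$ for odd $k$ and $W_k=R_2W_{k-1}$ for even $k$. Define

$$A(y)=\sum_{k=0}^Tc_kW_k,\qquad c_k=\sqrt{2/T}\,\sin(\pi k/T).$$

We have $\sum c_k^2=1$ and $\|A(y)\|^2\le T$. Also $\sum c_kc_{k-1}=\kappa$, where $\kappa=\cos(\pi/T)$. By the symmetry $k\mapsto T+1-k$, the odd and the even values of $k$ each contribute $\kappa/2$ to this last sum.

Let $B$ be a Brownian motion in $\mathbb C^r$, normalized so that $\mathrm E|B_a(t)|^2=t$. Put $t_i=iT^{-6}$ for $0\le i\le T^6$, and let $g_0,g_1,\dots$ be independent copies of $B(t_1)$, independent of $B$. Starting from $z(0)=0$, define

$$y_i=z(t_i)+g_i,\qquad dz=A(y_i)\,dB\quad\text{on }[t_i,t_{i+1}]. \tag{3.3}$$

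The next lemma says that almost every coordinate of $z$ diffuses at the same speed, and almost entirely in the perpendicular direction.

**Lemma 3.5.** *Let $R_{a,i}$ be the map $\zeta\mapsto-\chi((y_i)_a)\bar\zeta$ on $\mathbb C$. For each $i$,*

$$[A(y_i)A(y_i)^T]_a=I+\kappa R_{a,i}+E_{a,i},\qquad\text{where}\quad\sum_a\mathrm E\|E_{a,i}\|=o(r).$$

*Proof.* We first check that $\chi(y_i)$, $\chi(Uy_i)$, and their conjugates satisfy the hypotheses of Lemma 3.3. They are bounded smooth functions of finitely many Gaussian vectors, namely the $g_l$ and the increments $\Delta_l=B(t_{l+1})-B(t_l)$.

Multiplying all these Gaussian vectors by $j$ preserves their joint law. Since $A(jy)(jv)=jA(y)v$, it multiplies $y_i$ by $j$. As $\chi(j\zeta)=-\chi(\zeta)$, the means are zero.

The derivative of $\chi$ is bounded by $C/b$. By the product rule, the derivative of $y\mapsto A(y)\Delta_l$ at $y_l$ has norm at most

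$$CT^2b^{-1}\max_{k,a}|(W_k\Delta_l)_a|.$$

Given $y_l$, the maximum is over $O(Tr)$ centered Gaussian variables of bounded variance, so this bound is tame. Applying the chain rule through the at most $T^6$ steps of (3.3) shows that the Jacobians have tame norms.

Now expand $AA^T=\sum_{k,l}c_kc_lW_kW_l^T$ at $y=y_i$. Because of the term $g_i$, every coordinate of $y_i$ has a density bounded by $T^6$. Since $b\to0$, it follows that

$$\mathrm E\|R_1^2-I\|_F^2+\mathrm E\|R_2^2-I\|_F^2=o(r).$$

We may therefore cancel adjacent equal factors in $W_kW_l^T$, at the cost of an error with expected Frobenius norm $o(\sqrt r)$. By Cauchy–Schwarz, the expected norms of the diagonal blocks of this error sum to $o(r)$. What remains of $W_kW_l^T$ is an alternating word in $R_1,R_2$ of length $|k-l|$. In the resulting sum, the empty word has coefficient $1$, and each of $R_1$ and $R_2$ has coefficient $\kappa$.

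Consider the coordinates $a$ that are entries of $v$. For these, $[R_1]_a=R_{a,i}$. Every other nonempty alternating word contains $R_2$, and so has the form

$$v\mapsto D'XD''v\qquad\text{or}\qquad v\mapsto D'XD''\bar v.$$

Here $D',D''$ are diagonal contractions, and $X$ is a product as in Lemma 3.3 whose flat factors are among $U,\bar U,U^T,U^*$. The block of this word at $a$ has norm at most $|X_{aa}|$, and

$$\mathrm E\sum_a|X_{aa}|\le r^{3/4}\big(\mathrm E\,q(X)\big)^{1/4}=o(r).$$

For the entries of $Uv$, conjugate by $U$ and exchange the roles of $R_1$ and $R_2$. □

**Lemma 3.6.** *Let $0<\eta<1/10$ and $T\ge1/\eta$. Call a coordinate $a$ bad if $\max_{t\le1}|z_a(t)|\ge1+\eta$. For $r$ large enough, the expected number of bad coordinates is at most $Cr\exp(-c\eta^2T^2)$.*

*Proof.* Let $\mathcal G_a$ be the event that, for every $i$,

$$\|E_{a,i}\|\le T^{-2}\qquad\text{and}\qquad\max_{t_i\le t\le t_{i+1}}|z_a(t)-(y_i)_a|\le T^{-1}.$$

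On each interval, the increment of $z_a$ has variance at most $T^{-5}$, and $(g_i)_a$ has variance $T^{-6}$. Gaussian tail bounds, together with Lemma 3.5 and Markov's inequality, give

$$\sum_a\mathrm P(\mathcal G_a^c)\le CrT^6e^{-cT^3}+o(r). \tag{3.4}$$

Write $Q=I+\kappa R_{a,i}+E_{a,i}$ on $[t_i,t_{i+1}]$. By Itô's formula,

$$|z_a(t)|^2=\tfrac12\int_0^t\mathrm{tr}\,Q\,ds+M(t),\qquad d\langle M\rangle=2z_a^TQz_a\,dt,$$

where $M$ is a martingale. Since $R_{a,i}$ has trace zero, the first term is at most $1+T^{-2}$ on $\mathcal G_a$.

The matrix $I+\kappa R_{a,i}$ is positive semidefinite with norm at most $2$. For $\zeta=(y_i)_a$,

$$\zeta^T(I+\kappa R_{a,i})\zeta=|\zeta|^2\big(1-\kappa|\chi(\zeta)|\big)\le(1-\kappa)|\zeta|^2+b^2.$$

We have $1-\kappa\le5T^{-2}$, and $b\le1/T$ for large $r$. On $\mathcal G_a$ it follows that $z_a^TQz_a\le CT^{-2}$ whenever $|z_a|\le2$.

Suppose that $\mathcal G_a$ holds and $a$ is bad. At the first time that $|z_a|=1+\eta$, we have $M\ge2\eta$ and $\langle M\rangle\le CT^{-2}$. By (A.2), this has probability at most $e^{-c\eta^2T^2}$. Summing over $a$ and adding (3.4) proves the lemma. □

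*Proof of Theorem 3.4.* We remove the bad coordinates with a second process $z'$, driven by the same noise. It starts at $0$ and obeys

$$dz'=\Pi(t)A(y_i)\,dB\quad\text{on }[t_i,t_{i+1}].$$

The $y_i$ are still those of (3.3). A coordinate is frozen permanently when $|z'_a|$ reaches $1+2\eta$, and $\Pi(t)$ is the orthogonal projection onto the vectors whose frozen coordinates vanish. The projection changes at most $2r$ times, so the process is well defined.

All coordinates of $z'$ are bounded by $1+2\eta$. Also, $\mathrm{Re}\langle z',\psi\rangle$ is a martingale with quadratic variation at most $T\|\psi\|_2^2/2$ at time $1$. Hence $z'(1)$ is $\sqrt T$-subgaussian.

Let $N(t)$ be the number of frozen coordinates. The projection $I-\Pi(t)$ has real rank at most $2N(t)$, so

$$\mathrm E\|z(t)-z'(t)\|_2^2\le T\int_0^t\mathrm EN(s)\,ds. \tag{3.5}$$

A coordinate that is frozen by time $t$ is either bad or satisfies $\max_{s\le t}|z_a(s)-z_a'(s)|\ge\eta$. Lemma 3.6, Doob's inequality, and (3.5) give

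$$\mathrm EN(t)\le Cre^{-c\eta^2T^2}+2\eta^{-2}T\int_0^t\mathrm EN(s)\,ds.$$

By Gronwall's inequality,

$$\mathrm EN(1)\le Cr\exp(2T\eta^{-2}-c\eta^2T^2).$$

Take $T$ to be the least even integer above $C'\eta^{-4}$, with $C'$ a large absolute constant. Then (3.5) is at most $\eta r/2$ at $t=1$.

Lemma 3.5 gives $\mathrm E\|z(1)\|_2^2=r+o(r)$. Since $\|A\|_F^2=\|\Pi A\|_F^2+\|(I-\Pi)A\|_F^2$, for large $r$ we have

$$\mathrm E\|z'(1)\|_2^2=\mathrm E\|z(1)\|_2^2-\mathrm E\|z(1)-z'(1)\|_2^2\ge(1-\eta)r.$$

The vector $u=z'(1)/(1+2\eta)$ therefore satisfies

$$\|u\|_\infty\le1,\qquad\|Uu\|_\infty\le1,\qquad\mathrm E\|u\|_2^2\ge(1-5\eta)r.$$

Since $\|u\|_2^2\le r$, Markov's inequality shows that $\|u\|_2^2\ge(1-10\eta)r$ with probability at least $1/2$. Condition on this event and multiply by a random sign. By (S3), the result is $C\eta^{-2}$-subgaussian. Lemma 3.2 with $V=U$ and $\eta=c\delta^4$ completes the proof. □

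### 3.4. Proof of Theorem 1.1.

We need a chirp whose spectrum does not overshoot at the edges of its band. This is arranged by sweeping faster near the two ends. Throughout this section, $\delta$ is smaller than a suitable absolute constant.

**Lemma 3.7.** *There is a $\phi\in C^2[0,1]$ with $3\delta\le\phi'\le1-3\delta$ and $0<\phi''\le C$ such that, for all $G\ge\delta^{-20}$ and all real $\nu$,*

$$\Big|\int_0^1e(G\phi(x)-\nu x)\,dx\Big|\le(1+C\delta)\,G^{-1/2}.$$

*Proof.* Let $C_0<\infty$ be the supremum of $|\int_Ie(u^2/2)\,du|$ over all intervals $I$. Put $\lambda=1-(6+2C_0^2)\delta$, and define $\phi$ by

$$\phi(0)=0,\qquad\phi'(0)=3\delta,\qquad\phi''(x)=\lambda+2C_0^2\big(1-\min(x,1-x)/\delta\big)_+.$$

Then $\phi'(1)=1-3\delta$. Extend $\phi$ to $\mathbb R$ by keeping $\phi''$ equal to its endpoint value outside $[0,1]$.

Let $x_0$ solve $G\phi'(x_0)=\nu$, and put $h=G^{-2/5}\le\delta/2$. Where $|x-x_0|\ge h$, the derivative of the phase is monotone and at least $G\lambda h$ in magnitude. Integration by parts bounds this part of the integral by $C/(Gh)$.

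Where $|x-x_0|\le h$, replace the phase by its quadratic Taylor polynomial. Since $\phi''$ is $(C/\delta)$-Lipschitz, the error is at most $CGh^4/\delta$. Both bounds are $O(\delta G^{-1/2})$.

Up to a unimodular factor, what remains is the integral of $e(G\phi''(x_0)u^2/2)$ over a subinterval of $[-h,h]$. If $h\le x_0\le1-h$, this is the whole interval. The Fresnel integral then has magnitude at most $(G\lambda)^{-1/2}+C/(Gh)$. Otherwise $\phi''(x_0)\ge C_0^2$, and the magnitude is at most $C_0(G\phi''(x_0))^{-1/2}\le G^{-1/2}$. □

For large $d$, set

$$r=\lfloor\delta^{20}d\rfloor,\qquad G=d/r\in[\delta^{-20},2\delta^{-20}],\qquad\ell=G^{-3/4}.$$

Let $U$ be the unitary Fourier matrix of size $r$, and draw $w$ from Theorem 3.4. Indices of vectors of length $r$ are read modulo $r$.

For a function $f$ of period $r$, define $\sigma[f]\in\mathbb C^d$ by

$$\sigma[f]_\omega=\frac{\sqrt d}r\int_0^rf(x)e(-\omega x/r)\,dx,\qquad1\le\omega\le d.$$

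Bessel's inequality gives

$$\|\sigma[f]\|_2^2\le G\int_0^r|f|^2. \tag{3.6}$$

*A train of chirps.* We build a phase function $\Theta$ such that

$$e(\Theta(x))=w_k\,e(G\phi(x-k))\qquad\text{on }[k+\ell,\,k+1-\ell].$$

On the joint $[k-\ell,k+\ell]$, let $\Theta'$ be the linear interpolant of its two end values plus $\alpha_k\ell^{-1}(1-|x-k|/\ell)$. The added term has integral $\alpha_k$. We choose $\alpha_k\in[0,1)$ so that the phases match modulo one.

The joints depend nonlinearly on $w$, which could spoil the subgaussian bound. We therefore randomize them. Fix a smooth $\theta$ supported in $(-2\ell,2\ell)$ and equal to $1/4$ on $[-\ell,\ell]$, with

$$0\le\theta\le1/4,\qquad|\theta'|\le C/\ell,\qquad|\theta''|\le C/\ell^2.$$

For signs $\xi\in\{\pm1\}^r$, put

$$f(x)=e\Big(\Theta(x)+\sum_{k\in\mathbb Z}\xi_k\theta(x-k)\Big).$$

This function has period $r$ and magnitude one. Since $C/\ell\le\delta G$, its instantaneous frequency $\nu(x)$, the derivative of the expression in parentheses, obeys

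$$2\delta G\le\nu(x)\le(1-2\delta)G,\qquad|\nu(x)-\nu(x')|\le(CG/\ell)\,|x-x'|. \tag{3.7}$$

*Its Fourier coefficients.* Using $e(\xi_k\theta)=\cos2\pi\theta+j\xi_k\sin2\pi\theta$, we can write $f=f_*+\sum_{k=1}^r\xi_kf_k$ on $\mathbb R/r\mathbb Z$, where

$$f_k(x)=j\,e(\Theta(x))\sin2\pi\theta(x-k).$$

The cosine vanishes on the joints, so $f_*$ is linear in $w$:

$$f_*(x)=\sum_kw_k\beta(x-k),\qquad\beta(x)=1_{[0,1]}(x)\,e(G\phi(x))\cos2\pi\theta(x)\,\cos2\pi\theta(x-1).$$

The function $\beta$ differs from the chirp of Lemma 3.7 by at most one, on a set of length at most $4\ell$. Therefore

$$|\sigma[f_*]_\omega|=\sqrt G\,|\hat\beta(\omega/r)|\,|(Uw)_\omega|\le1+C\delta.$$

Each entry of $\sigma[f_k]$ has magnitude at most $4\ell\sqrt{G/r}$. Given $w$, choose $\xi$ by applying Lemma 3.1 to the $d\times r$ matrix with columns $\sigma[f_k]$. Then

$$\Big\|\sum_k\xi_k\sigma[f_k]\Big\|_\infty\le CG^{-1/4}\sqrt{\log2G}\le C\delta.$$

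Thus $\|\sigma[f]\|_\infty\le1+C\delta$.

By (3.6) and the disjointness of the supports, each of the linear maps $w\mapsto\sigma[f_*]$ and $\xi\mapsto\sum\xi_k\sigma[f_k]$ has norm at most $\sqrt G$. The first is deterministic and the second is determined by $w$. Rules (S1) and (S2) show that $\sigma[f]$ is subgaussian with constant $C\sqrt G\,\delta^{-8}\le C\delta^{-18}$.

*Band limiting.* Take a smooth function $0\le\gamma\le1$ that is supported in $[\delta,1-\delta]$, equals one on $[2\delta,1-2\delta]$, and has $\|\gamma^{(4)}\|_1\le C\delta^{-3}$. Its inverse Fourier transform is bounded by $\min(1,C\delta^{-3}y^{-4})$. The filter $g$ defined by $\hat g(\nu)=\gamma(\nu/G)$ therefore satisfies

$$\int y^2|g(y)|\,dy\le C\delta^{-3}G^{-2}.$$

By (3.7), we have $f(x-y)=f(x)e(-\nu(x)y)+O(Gy^2/\ell)$ and $\hat g(\nu(x))=1$. Hence

$$(f*g)(x)=f(x)+O(\delta^{-3}G^{-1/4})=f(x)+O(\delta).$$

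On the other hand, $(f*g)(r\tau)=P_v(\tau)$, where $v_\omega=\gamma(\omega/d)\,\sigma[f]_\omega$. Dividing $v$ by $1+C\delta$ gives a $C\delta^{-18}$-subgaussian vector $u$ with

$$\|u\|_\infty\le1,\qquad|P_u(\tau)|=1+O(\delta)\quad\text{for all }\tau.$$

*The last rounding.* By Parseval's identity, $\|u\|_2^2\ge(1-C\delta)d$. Apply Lemma 3.2, with $V$ the matrix that evaluates $P_u$ at $8d$ equally spaced points. It gives a unimodular $C\delta^{-18}$-subgaussian $\sigma$, and (A.5) shows that

$$\sup_\tau|P_\sigma(\tau)-P_u(\tau)|\le C\delta^{1/4}.$$

Taking $\delta=c\varepsilon^4$ proves Theorem 1.1. □

### 3.5. Proof of Theorem 1.2.

For $x\in\mathbb R^n$ and $\hat x=n^{-1/2}Fx$,

$$(Hx)_t=\sigma_0\hat x_0+(-1)^t\sigma_{n/2}\hat x_{n/2}+2\,\mathrm{Re}\sum_{\omega=1}^d\sigma_\omega\hat x_\omega e(\omega t/n).$$

It follows that $\mathrm Ee^{(Hx)_t}\le e^{2K^2\|x\|_2^2}$. Every row of $H\Psi$ is thus $\sqrt2K$-subgaussian. The bound (A.1) and a union bound over the $n^2$ entries give (a).

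Let $\Gamma$ be the support in (b). Apply (A.1) to each of the $n$ rows and to each point of a $1/2$-net, of size at most $5^S$, of the unit sphere of $\mathbb R^\Gamma$. With probability at least $1-n^{-1}$, every row of $H\Psi_\Gamma$ has squared norm at most $CK^2(S+\log n)$. Part (b) now follows from (a) and Proposition A.2, applied conditionally on $H$.

For (c), condition on $H$ and apply Proposition A.3 to a uniformly chosen row of $H\Psi$, with $s=2S$ and with the bound on the entries from (a). □

### 3.6. Proof of Theorem 1.3.

We first show that every flat pulse has bursts of energy near the edge of its band. We then build a basis that catches several bursts at once.

Let $\sigma$ be unimodular and $\varepsilon$-flat, and put $p(z)=d^{-1/2}\sum_{\omega=1}^d\sigma_\omega z^{\omega-1}$. The polynomial

$$z^d\big(p(z)\overline{p(1/\bar z)}-1\big)$$

is bounded by $3\varepsilon$ on the unit circle, and hence in the disc. So every zero $a$ of $p$ in the disc has $|a|\le\rho_1:=e^{-\Lambda/d}$.

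Let $B=\prod_ab_a$ be the Blaschke product of these zeros, where $b_a(z)=(z-a)/(1-\bar az)$. The maximum principle, applied to $p/B$ and to its reciprocal, gives $1-\varepsilon\le|p/B|\le1+\varepsilon$ in the closed disc.

Give the unit circle its uniform probability measure. The mean of $|p(\rho_1\zeta)|^2$ is $d^{-1}\sum_{k=0}^{d-1}\rho_1^{2k}\ge1/(4\Lambda)$. The mean of $|B(\rho_1\zeta)|^2$ is then at least $1/(8\Lambda)$. Since $|B|\le1$, the set

$$\mathcal E_\sigma=\{\zeta:\ |B(\rho_1\zeta)|^2\ge1/(16\Lambda)\}$$

has measure at least $1/(16\Lambda)$.

Put $y=\Lambda/(16\log(16\Lambda))$, which is at least one for small $\varepsilon$, and $\rho_2=e^{-y/d}$. We use the identity

$$1-|b_a(z)|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}.$$

As $\rho_2-\rho_1\le1-|a|$, we have $|1-\bar a\rho_1\zeta|\le2|1-\bar a\rho_2\zeta|$. Also $(1-\rho_2^2)/(1-\rho_1^2)\le2y/\Lambda$ when $d\ge2\Lambda$. For $\zeta\in\mathcal E_\sigma$ it follows that

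$$\begin{aligned}1-|B(\rho_2\zeta)|^2&\le\sum_a\big(1-|b_a(\rho_2\zeta)|^2\big)\le\frac{8y}\Lambda\sum_a\big(1-|b_a(\rho_1\zeta)|^2\big)\\&\le\frac{8y}\Lambda\log\frac1{|B(\rho_1\zeta)|^2}\le\frac12.\end{aligned}$$

Hence $|p(\rho_2\zeta)|\ge1/2$ on $\mathcal E_\sigma$.

Let $v_\zeta\in\mathbb C^d$ be the vector $((\rho_2\zeta)^{\omega-1})_\omega$, normalized to unit length. For large $d$, the quantity $d^{-1}\sum_{k=0}^{d-1}\rho_2^{2k}$ lies between $1/(4y)$ and $1/y$. Therefore

$$|\sigma^Tv_\zeta|\ge\tfrac12\sqrt y\quad\text{on }\mathcal E_\sigma,\qquad|\sigma^Tv_\zeta|\le4\sqrt y\quad\text{everywhere}. \tag{3.8}$$

Summing a geometric series also gives $|\langle v_\zeta,v_{\zeta'}\rangle|\le Cy/(d|\zeta-\zeta'|)$.

Now let $M=\lfloor d^{1/5}\rfloor$. Draw $\zeta_1,\dots,\zeta_M,\alpha_1,\dots,\alpha_M$ uniformly from the unit circle, independently of each other and of $\sigma$. Let $V$ have columns $\alpha_iv_{\zeta_i}$.

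With probability $1-o(1)$ as $d\to\infty$, the $\zeta_i$ are $d^{-1/2}$-separated. In that case $\|V^*V-I\|\le CyMd^{-1/2}$. The matrix $V'=V(V^*V)^{-1/2}$ then has orthonormal columns, and by (3.8),

$$\|\sigma^TV'-\sigma^TV\|_2\le C(yM)^{3/2}d^{-1/2}=o(1).$$

Given $\sigma$, the events $\mathrm{Re}(\alpha_i\sigma^Tv_{\zeta_i})\ge\sqrt y/4$ are independent, and each has probability at least $1/(48\Lambda)$. Form $\lfloor M/k\rfloor$ disjoint groups of indices, each of size

$$k=\Big\lfloor\frac{\log d}{10\log(48\Lambda)}\Big\rfloor.$$

In a given group, all $k$ events occur with probability at least $d^{-1/10}$. With probability $1-o(1)$, this happens in some group.

For each group, let $u$ be $k^{-1/2}$ times the sum of its columns of $V'$. Let $\psi\in\mathbb R^n$ be the vector with $\hat\psi_\omega=u_\omega/\sqrt2$ for $1\le\omega\le d$ and $\hat\psi_0=\hat\psi_{n/2}=0$. The vectors $\psi$ from different groups are orthonormal, and we complete them to a basis $\Psi$. For a group in which all the events occur,

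$$(H\psi)_0=\sqrt2\,\mathrm{Re}(\sigma^Tu)\ge c\sqrt{ky}.$$

So $\mu(H,\Psi)^2\ge c\Lambda\log n/\log^2\Lambda$ with probability $1-o(1)$ over $\sigma$ and $\Psi$. The basis is independent of $\sigma$, and Fubini's theorem provides a fixed basis with the stated property. □

## Appendix A. Probabilistic tools.

If $X$ is $K$-subgaussian and $\|\psi\|_2=1$, then applying Chernoff's bound to the real and imaginary parts gives

$$\mathrm P(|\langle X,\psi\rangle|\ge\lambda)\le4\exp\big(-\lambda^2/(8K^2)\big). \tag{A.1}$$

We use three rules for a $K$-subgaussian $X$.

- **(S1)** For a fixed matrix $L$, the vector $LX$ is $K\|L\|$-subgaussian.
- **(S2)** If $Y$ is $K'$-subgaussian conditionally on a $\sigma$-field that determines $X$, then $X+Y$ is $(K+K')$-subgaussian.
- **(S3)** Conditioning $X$ on an event of probability at least $1/2$, and then multiplying by an independent random sign, gives a $\sqrt2K$-subgaussian vector.

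The first two follow from the definition. For the third, let $\mathcal E$ be the event, and put $Z=\mathrm{Re}\langle X,\psi\rangle$ and $a=K^2\|\psi\|_2^2$. Then

$$\mathrm E[\cosh Z\mid\mathcal E]\le1+2(\mathrm E\cosh Z-1)\le2e^a-1\le e^{2a}.$$

A continuous real martingale $M$ started at zero obeys the exponential inequality

$$\mathrm P\big(M(t)\ge\lambda\text{ and }\langle M\rangle(t)\le v\text{ for some }t\big)\le e^{-\lambda^2/(2v)}. \tag{A.2}$$

Let $g,g'$ be independent standard Gaussian vectors, and put $g_\alpha=\alpha g+\sqrt{1-\alpha^2}\,g'$. Let $f,h$ be bounded smooth complex functions whose gradients have finite fourth moments. The Maurey–Pisier inequality [19] gives

$$\mathrm E|f(g)-\mathrm Ef(g)|^4\le C\,\mathrm E\|\nabla f(g)\|_2^4, \tag{A.3}$$

and the Gaussian covariance identity [6] states that

$$\mathrm E[f(g)h(g)]-\mathrm Ef(g)\,\mathrm Eh(g)=\int_0^1\mathrm E\big[\nabla f(g_\alpha)^T\nabla h(g)\big]\,d\alpha. \tag{A.4}$$

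Bernstein's inequality gives $\|P_v'\|_\infty\le2\pi d\|P_v\|_\infty$ for every $v\in\mathbb C^d$. Consequently

$$\sup_\tau|P_v(\tau)|\le2\max_{0\le k<8d}|P_v(k/(8d))|. \tag{A.5}$$

Finally, we use the following three published results.

**Proposition A.1** (Bansal and Garg [5]; see [4, Thm. 2.5]). *For every subspace $W\subset\mathbb R^k$ of dimension at most $k/2$, there is a positive semidefinite $Q$ that vanishes on $W$ and satisfies $Q_{ll}\le1$ for all $l$, $\mathrm{tr}\,Q\ge k/4$, and $Q\preceq4\,\mathrm{diag}(Q)$.*

**Proposition A.2** (Romberg [20, Thm. 3.5]). *Let $U$ be a real $n\times n$ matrix with $U^*U=nI$ and entries bounded by $\mu$. Fix $\Gamma$, and suppose that the rows of $U_\Gamma$ have norm at most $\nu$. Let $\Omega$ be a uniformly random set of size $m\ge C(\nu^2\log n+\mu^2\log^2n)$. With probability $1-O(n^{-1})$, a vector $\alpha_0$ supported on $\Gamma$ with uniformly random signs is recovered from $R_\Omega U\alpha_0$ by $\ell_1$ minimization.*

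**Proposition A.3** (a special case of [8, Thm. 1.1]). *Let $X_1,\dots,X_m$ be independent copies of $X\in\mathbb C^n$, where $\mathrm EXX^*=I$ and $\|X\|_\infty\le\mu$. Let $0<\rho<1$ and $m\ge C\mu^2\rho^{-2}s\log n\,\log^2(2s\mu^2/\rho)$. With probability $1-O(n^{-1})$, every $s$-sparse unit vector $\alpha$ satisfies $\big|m^{-1}\sum_i|\langle\alpha,X_i\rangle|^2-1\big|\le\rho$.*
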